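\documentclass{article}
\usepackage{times,natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Scale-time Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When can longer training stand in for a larger model? Boopathy and Fiete showed that gradient flow run for time $t$ in a random $p$-dimensional subspace stays close to a deterministic flow run for time $pt$. Their proof rests on an entry-by-entry calculation of fourth moments of correlated Gaussians. We give a self-contained proof of the same bound, with the same constant, in which that calculation does not occur. Rotating two columns of the random matrix by $45$ degrees reduces the required variance to products of second moments, and one integration finishes the argument. We also settle the meaning of the smoothness hypothesis. The constant in the bound must be a Lipschitz constant of the gradient, as in the original proof. With a Lipschitz constant of the Hessian, as in the original wording, the statement is false.
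\end{abstract}

\section{Introduction}

Model size and training time compete for the same compute budget, so it is useful to know when one can replace the other. \citet{boopathy2024} proved such an exchange for a random subspace model: up to an explicit error, the learned function depends on the parameter count $p$ and the time $t$ only through $pt$. They call this \textit{scale-time equivalence}, and they base a scaling law and an account of double descent on it.

Their proof has two parts. One computes the variance of the random matrix that multiplies the gradient, and the other turns a bound on that matrix into a bound on the trajectory. The labor lies in the first part. Each entry is expanded, its square is split into two kinds of terms, pairs of correlated Gaussians are reparameterized, a quartic polynomial is averaged, and the entries are summed back into matrix norms.

All five of these steps can be removed. The difference of two independent Gaussian squares factors as a product of two \textit{independent} Gaussians, and the same is true of outer products. The variance can then be read off from the covariance alone.

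Our contributions are the following:
\begin{itemize}
    \item We prove the scale-time equivalence bound in four displayed formulas, with no matrix entries, no diagonalization and no formula for Gaussian fourth moments. Appendix~\ref{proof} is the entire proof.
    \item Separately, we show by example that the smoothness hypothesis must be read as the original proof uses it, and we give a valid bound under the literal reading.
\end{itemize}

\section{Related work}

\subsection{Training in random subspaces}
\citet{li2018} trained networks in random subspaces to measure the intrinsic dimension of a task. \citet{larsen2022} and \citet{cheng2026} study how large the subspace must be to reach low loss, and \citet[Appendix C.2]{park2023} argue that random projections approximately preserve gradient flow. The only earlier proof of Theorem~\ref{thm1} that we know is that of \citet[Appendix A]{boopathy2024}. We keep its outline, namely a variance, Markov's inequality and an estimate of the type due to \citet{gronwall1919}, and we replace the calculation at its center.

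\subsection{Gaussian sample covariance}
The variance in question is that of a Wishart matrix, and its value is classical. It can be obtained from the fourth-moment formula of \citet{isserlis1918}, but citing that formula only moves the calculation elsewhere. It can also be obtained by diagonalizing the covariance, treating diagonal and off-diagonal entries separately, and using the fourth moment of a standard Gaussian. Our route needs none of these ingredients.

The devices we use instead, symmetrization and rotation of a Gaussian pair, are standard in Gaussian concentration and decoupling~\citep{pisier1986}; see \citet[Section 5]{vanhandel2017} for decoupling of sample covariances. \citet[Appendix C.4.1]{tolkowsky2026} use such a rotation in the opposite direction, to write a symmetrized cross-covariance as a difference of Wishart matrices. We claim no novelty for these devices, only for their use to shorten this proof.

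\section{Scale-time equivalence from second moments}
This section states the theorem and explains the idea of the proof. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Random subspace model}
The model is that of \citet{boopathy2024}. Fix integers $1\le r<p<P$, a nonzero matrix $K\in\mathbb{R}^{r\times P}$ and a vector $\beta_0\in\mathbb{R}^P$. Let $R\in\mathbb{R}^{P\times p}$ have independent standard Gaussian entries. The trainable parameters $\theta\in\mathbb{R}^p$ enter a loss $L:\mathbb{R}^r\to\mathbb{R}$ through $\alpha=K(R\theta+\beta_0)$. Gradient flow with learning rate $\eta>0$ is therefore
\begin{equation}\label{eqn:flow}
    \dot\theta_t=-\eta R^TK^T\nabla L(\alpha_t),\qquad \alpha_t=K(R\theta_t+\beta_0),\qquad \theta_0=0.
\end{equation}
It is compared with a flow that involves neither $R$ nor $p$:
\begin{equation}\label{eqn:reference}
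    \dot A_t=-\eta KK^T\nabla L(A_t),\qquad A_0=K\beta_0.
\end{equation}

\begin{theorem}[Boopathy and Fiete]\label{thm1}
Let $L$ be $l$-Lipschitz and let $\nabla L$ be $h$-Lipschitz, where $h>0$. For each $\epsilon\in(0,1)$, with probability at least $1-\epsilon$, the following holds for all $t\ge0$:
\begin{equation}\label{eqn:bound}
    \|\alpha_t-A_{pt}\|\le\frac{l\sqrt{\|K\|_F^4+\|KK^T\|_F^2}}{h\sqrt{p\epsilon}\,\|KK^T\|}\left(e^{\eta pth\|KK^T\|}-1\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{proof}. Both flows have globally Lipschitz vector fields, so they exist and are unique for all time. The factor $p$ appears because $\alpha_t$ is driven by a sum of $p$ independent matrices $g_kg_k^T$, each with mean $KK^T$. To measure how much one of them fluctuates, we subtract another one rather than the mean. The difference equals $uv^T+vu^T$ for independent Gaussian vectors $u$ and $v$. This also explains the constant in (\ref{eqn:bound}): the two terms under the root are $\E\|u\|^2\|v\|^2$ and $\E(u^Tv)^2$.

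\subsection{The smoothness hypothesis}
The statement printed by \citet{boopathy2024} calls $h$ a Lipschitz constant of the \textit{second} derivative of $L$. Their proof uses it as a Lipschitz constant of $\nabla L$, that is, as a bound on the second derivative. Theorem~\ref{thm1} follows their proof. The next example shows that the literal wording cannot be kept.

\begin{proposition}\label{prop}
Take $r=2$, $P=p+1$, $K=[\,I_2\ \ 0\,]$, $\beta_0=0$, $\eta=1$ and $L(x,y)=mx+m^2\cos(y/m)$, where $m>0$. For fixed $s>0$, as $p\to\infty$, the second coordinate of $\sqrt p\,(\alpha_{s/p}-A_s)$ converges in distribution to $m(e^s-1)Z$, with $Z$ standard Gaussian. Consequently, Theorem~\ref{thm1} becomes false if $h$ is taken to be a Lipschitz constant of $\nabla^2L$.
\end{proposition}

A Lipschitz Hessian still gives scale-time equivalence once the constant is adjusted.

\begin{corollary}\label{cor}
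If $L$ is $l$-Lipschitz and $\nabla^2L$ is $H$-Lipschitz, where $l,H>0$, then the conclusion of Theorem~\ref{thm1} holds with $h=\sqrt{2lH}$.
\end{corollary}

Appendix~\ref{app:smooth} proves both statements. Neither is used in the proof of Theorem~\ref{thm1}.

\section{Discussion}
The original variance calculation occupies thirteen displayed formulas. Here it is replaced by the factorization (\ref{eqn:rotation}) and the chain of equalities (\ref{eqn:variance}). Apart from finiteness of moments, the only fact about Gaussians that we use is that a rotation preserves the law of two independent, identically distributed, centered Gaussian vectors.

The remaining Gr\"onwall step reflects real growth of the error. For the loss in Proposition~\ref{prop}, Theorem~\ref{thm1} applies with $l=\sqrt2\,m$ and $h=1$, and at $pt=s$ it gives the bound $\sqrt{12/\epsilon}\;m(e^s-1)/\sqrt p$. The proposition shows that both the rate $p^{-1/2}$ and the factor $e^s-1$ are attained as $p\to\infty$. Improving either would require further assumptions.

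\appendix
\section{Proof of Theorem 1}\label{proof}
Put $\Sigma=KK^T$. The columns $g_1,\dots,g_p$ of $KR$ are independent centered Gaussian vectors with covariance $\Sigma$, and $p\ge2$. Let $X_k=g_kg_k^T-\Sigma$ and $N=X_1+\dots+X_p$, so that $KRR^TK^T=p\Sigma+N$.

\paragraph{Rotating two columns}
The vectors $u=(g_1+g_2)/\sqrt2$ and $v=(g_1-g_2)/\sqrt2$ are centered with covariance $\Sigma$. They are jointly Gaussian and uncorrelated, hence independent, and
\begin{equation}\label{eqn:rotation}
    X_1-X_2=uv^T+vu^T.
\end{equation}
The $X_k$ are independent, identically distributed and centered, so their variances add, both in $N$ and in $X_1-X_2$. Therefore
\begin{equation}\label{eqn:variance}
    \frac1p\,\E\|N\|_F^2=\frac12\,\E\|X_1-X_2\|_F^2=\E\big[\|u\|^2\|v\|^2+(u^Tv)^2\big]=\|K\|_F^4+\|\Sigma\|_F^2.
\end{equation}
The last equality uses independence, with $\E\|u\|^2=\E\|v\|^2=\tr\Sigma=\|K\|_F^2$ and $\E(u^Tv)^2=\tr(\E[uu^T]\,\E[vv^T])=\|\Sigma\|_F^2$.

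\paragraph{Comparing the flows}
By (\ref{eqn:flow}) and (\ref{eqn:reference}), the error $\delta_t=\alpha_t-A_{pt}$ starts at $0$ and satisfies
\begin{equation}
    \dot\delta_t=-\eta p\Sigma\big(\nabla L(\alpha_t)-\nabla L(A_{pt})\big)-\eta N\nabla L(\alpha_t).
\end{equation}
Set $a=\eta ph\|\Sigma\|$ and $b=\eta l\|N\|_F$, and let $D_t=\int_0^t\|\dot\delta_s\|\,ds\ge\|\delta_t\|$. The two Lipschitz bounds give $\dot D_t\le aD_t+b$. Thus $e^{-at}(aD_t+b)$ is nonincreasing from its initial value $b$, and for all $t\ge0$,
\begin{equation}\label{eqn:path}
    \|\delta_t\|\le D_t\le\frac ba\,(e^{at}-1)=\frac{l\,\|N\|_F}{ph\|\Sigma\|}\left(e^{\eta pth\|\Sigma\|}-1\right).
\end{equation}

\paragraph{Conclusion}
By (\ref{eqn:variance}) and Markov's inequality, $\|N\|_F^2\le p(\|K\|_F^4+\|\Sigma\|_F^2)/\epsilon$ with probability at least $1-\epsilon$. On this event, (\ref{eqn:path}) gives (\ref{eqn:bound}) for every $t\ge0$. \qed

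\section{Proofs of Proposition 2 and Corollary 3}\label{app:smooth}

\paragraph{Limit of the error}
In Proposition~\ref{prop} we have $\nabla L(x,y)=m(1,-\sin(y/m))$, so $A_s=(-ms,0)$. Put $S=KRR^TK^T/p$ and write the second coordinate of $\alpha_{s/p}$ as $mw_s$. Then
\begin{equation}
    \frac{dw_s}{ds}=-S_{21}+S_{22}\sin w_s,\qquad w_0=0.
\end{equation}
Let $F(c,d)$ be the solution at time $s$ when $(S_{21},S_{22})$ is replaced by $(c,d)$. Solutions depend smoothly on parameters, and $F(0,d)=0$. Hence $w_s=S_{21}\int_0^1\partial_cF(\tau S_{21},S_{22})\,d\tau$. At $(c,d)=(0,1)$, the derivative of the solution with respect to $c$ solves $\dot z=-1+z$ with $z_0=0$, so $\partial_cF(0,1)=1-e^s$.

The law of large numbers gives $(S_{21},S_{22})\to(0,1)$ in probability, and the central limit theorem gives $-\sqrt p\,S_{21}\to Z$ in distribution. By Slutsky's theorem, $\sqrt p\,mw_s\to m(e^s-1)Z$ in distribution.

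\paragraph{Failure of the literal reading}
This loss is $\sqrt2\,m$-Lipschitz, and its Hessian $\operatorname{diag}(0,-\cos(y/m))$ is $(1/m)$-Lipschitz. Take $m=s=5$, $l=5\sqrt2$, $h=1/5$ and $\epsilon=1/2$. Since $\|K\|_F^4+\|KK^T\|_F^2=6$, the right side of (\ref{eqn:bound}) at $t=5/p$ equals $25\sqrt{24}\,(e-1)/\sqrt p<211/\sqrt p$. On the other hand, $m(e^s-1)>737$. As $p\to\infty$, the probability that (\ref{eqn:bound}) holds at this time therefore has limit superior at most
\begin{equation}
    \mathbb{P}\left(|Z|\le\frac{211}{737}\right)\le\frac{0.6}{\sqrt{2\pi}}<\frac14,
\end{equation}
which is below the required $1/2$. This proves Proposition~\ref{prop}. \qed

\paragraph{Losses with a Lipschitz Hessian}
We use the classical Landau--Hadamard interpolation argument. For a unit vector $\xi$ and $\tau>0$, the difference $\nabla L(x+\tau\xi)-\nabla L(x-\tau\xi)=\int_{-\tau}^{\tau}\nabla^2L(x+\sigma\xi)\,\xi\,d\sigma$ has norm at most $2l$ and lies within $H\tau^2$ of $2\tau\nabla^2L(x)\xi$. Hence
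\begin{equation}
    \|\nabla^2L(x)\xi\|\le\frac l\tau+\frac{H\tau}{2}.
\end{equation}
Choosing $\tau=\sqrt{2l/H}$ shows that $\nabla L$ is $\sqrt{2lH}$-Lipschitz, so Corollary~\ref{cor} follows from Theorem~\ref{thm1}. \qed

\end{document}
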